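# Viscosity-explicit finite element error estimates for a distributed control problem governed by the steady Burgers equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study piecewise linear approximations, on uniform meshes, of an optimal control problem for the steady one-dimensional Burgers equation with viscosity $0<\nu\le1$. The control acts on the whole interval and has bounds $\alpha<0<\beta$. If the cost grows quadratically in state and control, with constant $\kappa\le 1$, away from its global minimizer, then the $L^2$ error of control and state is at most $C\kappa^{-1}(\nu^{-1}h^{3/2}+\nu^{-2}h^2)$ whenever $h\le c\nu$. The constants $c$ and $C$ do not depend on $\nu$, although the derivative of the control-to-state map can be exponentially large in $1/\nu$. No smallness of the control and no structure of the active set are assumed. We also treat local solutions. Finally, we show that most small finite-dimensional perturbations of any target satisfy the growth condition with $\kappa$ of order $\nu^2$.

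## 1. Introduction

This paper concerns the piecewise linear finite element discretization of the problem

$$
\mathbf{(P)}\quad\left\{\begin{aligned}
&\min J(y,u)=\tfrac12\|y-y_d\|_{L^2(0,1)}^2+\tfrac\lambda2\|u\|_{L^2(0,1)}^2\\
&\text{subject to}\quad-\nu y''+yy'=u\ \text{ in }(0,1),\qquad y(0)=y(1)=0,\\
&\phantom{\text{subject to}}\quad\ \alpha\le u\le\beta\ \text{ a.e. in }(0,1),
\end{aligned}\right.
$$

where $0<\nu\le1$, $\lambda>0$, $\alpha<0<\beta$ and $y_d\in L^2(0,1)$. We ask how fine the mesh has to be when the viscosity is small.

Merino [13, Theorem 11], building on Casas [5] and Rösch [14], obtained the order $h^{3/2}$ for the control in $L^2$. Besides a second-order sufficient condition, he assumes that the optimal control is piecewise $C^2$ and that the continuous and discrete optimal controls have norm less than $\nu^2$. The last requirement excludes dominant convection. For the Navier–Stokes equations, smallness is usually replaced by invertibility of the linearized state equation; see Casas, Mateos and Raymond [6] and the recent papers [9, 10]. The constants then involve the norm of the inverse. For the Burgers equation this norm can be exponentially large in $1/\nu$, because viscous shocks produce exponentially small eigenvalues [12]. Section 6 shows that this happens at optimal controls. For linear convection-dominated equations with a prescribed velocity, stabilized methods were analyzed by Becker and Vexler [3].

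We prove that the exponential factor does not enter the error of the optimal pair. If $J$ has global quadratic growth with constant $\kappa\le1$ at $(\bar y,\bar u)$, then every global solution of the discrete problem of [13] satisfies

$$
\|\bar u-\bar u_h\|_{L^2}+\|\bar y-\bar y_h\|_{L^2}\le\frac C\kappa\Big(\frac{h^{3/2}}{\nu}+\frac{h^2}{\nu^2}\Big)\le\frac{2C}\kappa\Big(\frac h\nu\Big)^{3/2}\qquad\text{for }h\le c\nu. \tag{1}
$$

Here $c$ and $C$ depend only on $\alpha,\beta,\lambda$ and a bound for $\|y_d\|_{L^2}$. Theorem 3 also covers local solutions. For $\mathbf{(P)}$ it gives Merino's conclusion without his smallness and piecewise smoothness assumptions. The number $\kappa$ may depend on $\nu$, but Theorem 4 bounds it below by a multiple of $\nu^2$ for most perturbations of a given target. We do not treat controls supported in a proper subinterval, which [13] also formulates, and we do not claim that the powers of $\nu$ in (1) are optimal.

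The quantitative part of the proof never compares the exact and discrete states of one and the same control. We match exact and discrete *pairs* instead, by changing the control slightly on a few intervals of length $O(h)$ where it is away from its bounds. A weighted inequality (Lemma 3) shows that such changes compensate for all the unstable modes, uniformly in $\nu$.

Section 2 treats the state equation and proves this inequality. Section 3 contains the optimality conditions and bounds for the adjoint state. Section 4 deals with the discrete Burgers equation, and Section 5 with the error estimates. We close with an example.

## 2. The control problem

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(0,1)$, and $\|\cdot\|_s$ for the $L^s$ norm. For a pair $w=(y,u)$ we set $\|w\|^2=\|y\|^2+\|u\|^2$. The admissible controls form the set $U_{ad}$, and the feasible pairs form the set $\mathcal F_{ad}$. The projection onto $[\alpha,\beta]$ is $P$, and $W_0^{1,\infty}$ denotes the Lipschitz functions vanishing at $0$ and $1$. Put

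$$
M=\max\{-\alpha,\beta\},\qquad\mu=\min\{-\alpha,\beta\},\qquad\ell=\nu^{2/3}.
$$

Fix $R\ge\|y_d\|$. **The positive constants $c,C,C_0,C_1,\dots$ depend only on $\alpha,\beta,\lambda$ and $R$.** A viscosity $\nu>1$ can be reduced to $\nu=1$, with different data, by passing to $(y/\nu,u/\nu^2)$.

### 2.1. The state equation

**Lemma 1.** *For each $u\in L^2(0,1)$ the state equation has a unique solution $y=S(u)\in H^2\cap H_0^1$. The operator $z\mapsto-\nu z''+(yz)'$ is an isomorphism from $H_0^1$ onto $H^{-1}$. The map $S$ is smooth, and $\mathbf{(P)}$ has a solution.*

*Proof.* Testing with $y$ gives $\nu\|y'\|\le\|u\|$, and the Leray–Schauder theorem gives existence. For $g\in L^\infty$ and $f\in L^2$, the equation $\nu z'-gz=f+k$ has exactly one solution $(z,k)\in H_0^1\times\mathbb R$, namely

$$
\nu E(x)z(x)=\int_0^xE\,(f+k),\qquad k=-\frac{(E,f)}{(E,1)},\qquad E(x)=\exp\Big(-\frac1\nu\int_0^xg\Big). \tag{2}
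$$

The choice $g=y$ proves the isomorphism property. The choice $g=(y_1+y_2)/2$, $f=0$ shows that two solutions $y_1,y_2$ coincide. Smoothness follows from the implicit function theorem. By compactness and uniqueness, $S$ maps weakly convergent sequences to uniformly convergent ones, so the direct method applies to $\mathbf{(P)}$. ∎

Integrating the state equation once, we find a unique primitive $U$ of $u$, called the *flux*, such that

$$
\nu y'=\tfrac12y^2-U. \tag{3}
$$

With a function $U$ satisfying $|U'|\le M$ we associate the weight

$$
\rho=(\ell+|U|)^{1/2}.
$$

It satisfies $\rho^2\ge\ell$, $\rho^3\ge\nu$ and $|(\rho^2)'|\le M$. In particular, its values on any interval of length at most $C\ell$ are comparable. We use these facts throughout.

**Definition 1.** A *profile* is a pair $(y,U)\in W_0^{1,\infty}\times C^1[0,1]$ with $\alpha\le U'\le\beta$ and

$$
|y|\le C\rho,\qquad-C\ell\le U\le C,\qquad|\nu y'-\tfrac12y^2+U|\le\tfrac12\rho^2. \tag{4}
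$$

The constant in (4) is the one supplied by Lemmas 2 and 5. From (4) we obtain

$$
\rho\le C,\qquad\nu|y'|\le C\rho^2,\qquad|(\tfrac12y^2-U)'|\le C\rho^3/\nu. \tag{5}
$$

**Lemma 2.** *The state and flux of every feasible pair satisfy (4), with a constant depending only on $M$. If the control is continuous, they form a profile.*

*Proof.* Suppose $y\ne0$, and let $x$ maximize $|y|/\rho$. Then $|y(x\pm t)|\le|y(x)|(1+Mt/\rho(x)^2)$ for $t>0$. Take the difference quotient to the right if $y(x)>0$, and to the left otherwise. This gives $y'\le M|y|/\rho^2$, hence $\nu y'\le M|y|\rho$, at $x$. By (3), $y^2/2\le M|y|\rho+\rho^2$ at $x$. Therefore $|y|\le C\rho$ everywhere.

Suppose that $U=-A\ell$ at some point, with $A>2M$. On a subinterval of length $\ell$ containing that point, (3) gives $\nu y'\ge(A-2M)\ell$. Across this subinterval $y$ increases by at least $(A-2M)\ell^{1/2}$, while $|y|\le C(1+A+M)^{1/2}\ell^{1/2}$ on it. Hence $A\le C$.

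Finally, if $U$ were positive everywhere, then $y'<0$ at every zero of $y$. This is incompatible with $y(0)=y(1)=0$. Thus $\min U\le0$ and $U\le M$. ∎

### 2.2. A weighted inequality

Given a profile, choose a maximal family $t_1<\dots<t_{N-1}$ of points, at mutual distance at least $\ell$, in the set

$$
\{x\in[\ell,1-\ell]:\ |U'(x)|\le\mu/2\}.
$$

The family may be empty. Put $t_0=0$, $t_N=1$ and $I_k=[t_{k-1},t_k]$. Then $|I_k|\ge\ell$ and $N\le1/\ell$. On $(t_{k-1}+\ell,t_k-\ell)$ the continuous function $U'$ has modulus greater than $\mu/2$, and so it has one sign. Consequently

$$
|U(x)-U(x')|\ge\tfrac\mu2|x-x'|-C\ell\qquad(x,x'\in I_k). \tag{6}
$$

The first step of the next proof is a weighted energy estimate in the manner of Agmon [1].

**Lemma 3.** *For every profile, every $q\in H^1(0,1)$ and $s\in\{1,2\}$,*

$$
\int_0^1\rho^4|q|^s\le C\int_0^1\rho^{4-s}|\nu q'+yq|^s+C\ell^{3-s}\sum_{k=1}^N\Big|\int_{I_k}q\Big|^s. \tag{7}
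$$

*Proof.* *Step 1.* Multiply $r=\nu q'+yq$ by $\rho^2y|q|^{s-1}\operatorname{sgn}q$ and integrate by parts. There are no boundary terms, since $y$ vanishes at both ends. We get

$$
\int_0^1\Big(\rho^2y^2-\frac\nu s(\rho^2y)'\Big)|q|^s\le C\int_0^1\rho^3|r||q|^{s-1}.
$$

By (4), $U\ge\rho^2-C\ell$, and so $-\nu y'\ge\rho^2/2-y^2/2-C\ell$. Also $\nu|(\rho^2)'y|\le C\nu\rho\le C\ell\rho^2$. The bracket is therefore at least $\rho^4/4-C\ell\rho^2$. For a suitable $C_0$, it is at least $\rho^4/8$ outside the set $\Sigma=\{\rho^2\le C_0\ell\}$. Using Young's inequality when $s=2$, we obtain

$$
\int_0^1\rho^4|q|^s\le C\int_0^1\rho^{4-s}|r|^s+C\ell^2\int_\Sigma|q|^s. \tag{8}
$$

*Step 2.* Let $I=I_k$ contain a point $x_0\in\Sigma$. By (6),

$$
c(\ell+|x-x_0|)\le\rho(x)^2\le C(\ell+|x-x_0|)\qquad(x\in I). \tag{9}
$$

For $K\ge1$ set $I(K)=\{x\in I:|x-x_0|\le K\ell\}$ and $e_K=\ell^{-1/2}\int_{I(K)}|r|$. Constants written $C_K$ may also depend on $K$. We have $\ell\le|I(K)|\le2K\ell$ and $\int_{I(K)}|y|\le C_K\nu$. Gronwall's lemma gives

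$$
\ell\max_{I(K)}|q|\le C_K\Big(\ell\min_{I(K)}|q|+e_K\Big). \tag{10}
$$

Either $q$ has one sign on $I(K)$, or the minimum in (10) is zero. In both cases $\int_{I(K)}|q|\le|\int_{I(K)}q|+C_Ke_K$, and hence

$$
\int_I|q|\le\Big|\int_Iq\Big|+2\int_{I\setminus I(K)}|q|+C_Ke_K.
$$

By (9), $\Sigma\cap I\subset I(C_1)$ for some $C_1\ge1$. Apply (10) on $I(C_1)$, bound $\ell\min|q|$ by $\int_I|q|$, and insert the last inequality. For $K\ge C_1$ this yields

$$
\ell^2\int_{\Sigma\cap I}|q|^s\le\ell^{3-s}\Big[C\Big|\int_Iq\Big|^s+C\Big(\int_{I\setminus I(K)}|q|\Big)^s+C_Ke_K^s\Big],
$$

where $C$ is independent of $K$. From (9) and Hölder's inequality,

$$
\ell^{3-s}\Big(\int_{I\setminus I(K)}|q|\Big)^s\le\frac CK\int_I\rho^4|q|^s,\qquad\ell^{3-s}e_K^s\le C_K\int_I\rho^{4-s}|r|^s.
$$

Sum over the intervals that meet $\Sigma$ and insert the result in (8). For $K$ large, the term with $1/K$ is absorbed by the left-hand side. ∎

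## 3. Optimality conditions

### 3.1. First-order necessary conditions

For $p\in H_0^1$ define the quadratic form

$$
H_p(z,v)=\frac\lambda2\|v\|^2+\frac12\int_0^1(1+p')z^2.
$$

**Theorem 1.** *Let $\bar w=(\bar y,\bar u)$ be a local solution of $\mathbf{(P)}$. There is a unique $\bar p\in H^2\cap H_0^1$ with*

$$
-\nu\bar p''-\bar y\bar p'=\bar y-y_d,\qquad\bar u=P(-\bar p/\lambda). \tag{11}
$$

*Put $\bar\xi=\bar p+\lambda\bar u$. Whenever a feasible pair $\bar w$ satisfies (11), we have for all $w\in\mathcal F_{ad}$*

$$
J(w)-J(\bar w)=(\bar\xi,u-\bar u)+H_{\bar p}(w-\bar w),\qquad(\bar\xi,u-\bar u)\ge0. \tag{12}
$$

*Proof.* By Lemma 1 the adjoint equation is uniquely solvable, and $\bar\xi$ is the gradient of $u\mapsto J(S(u),u)$ at $\bar u$. The resulting variational inequality is equivalent to the projection formula. For $d=y-\bar y$, equation (3) gives $\nu d'-\bar yd=d^2/2-(U-\bar U)$. Thus

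$$
(\bar y-y_d,d)=(\nu d'-\bar yd,\bar p')=\tfrac12(d^2,\bar p')+(u-\bar u,\bar p).
$$

Expanding $J$ proves (12). ∎

The adjoint equation alone may be exponentially ill-conditioned. Together with the projection formula, however, it gives polynomial bounds.

**Lemma 4.** *Let $\bar w$ be a local solution, with flux $\bar U$ and weight $\rho$. Then*

$$
\|\bar p\|+\|\rho^2\bar p'\|+\ell\|\bar p'\|+\ell^2\|\bar p''\|+\nu\|\bar p'\|_\infty\le C. \tag{13}
$$

*Moreover, if $A\subset[0,1]$ is an interval of length at most $5\ell$ and $x\in A$, then*

$$
\int_A|\bar u'|\le C\ell\rho(x)/\nu. \tag{14}
$$

*Proof.* Since $\bar u$ is continuous, $(\bar y,\bar U)$ is a profile. No bound is active at the points $t_k$, so $|\bar p(t_k)|\le\lambda\mu/2$ for $0\le k\le N$. Lemma 3, with $s=2$ and $q=\bar p'$, gives

$$
\|\rho^2\bar p'\|^2\le C+C\ell N\le C.
$$

It follows that $\|\bar p'\|\le C/\ell$ and $\nu\|\bar p''\|\le C+C\|\rho\bar p'\|\le C\ell^{-1/2}$. As $\bar p'$ has a zero, $\|\bar p'\|_\infty^2\le2\|\bar p'\|\|\bar p''\|\le C\nu^{-2}$.

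The projection formula implies $-\bar u\,\bar p|\bar p|\ge\mu\bar p^2-\lambda^2\mu^3$. Integration by parts gives $\mu\|\bar p\|^2\le C+2(\bar U\bar p',|\bar p|)\le C+C\|\bar p\|$. This proves (13).

For (14), divide $A$ into at most $C\ell\rho(x)/\nu$ pieces of length at most $\nu/\rho(x)\le\ell$. On each piece $\int|\bar y|\le C\nu$. If $\bar p'$ has no zero on a piece, then $\bar u$ is monotone there and its variation is at most $2M$. Otherwise Gronwall's lemma gives $|\bar p'|\le C\nu^{-1}\ell^{1/2}\|\bar y-y_d\|\le C/\ell$ on the piece, and the variation is again at most $C$. ∎

### 3.2. Second-order conditions

**Assumption 1.** The pair $\bar w$ is feasible, and there are $\kappa\in(0,1]$ and $\varepsilon\in(0,\infty]$ such that

$$
J(w)\ge J(\bar w)+\kappa\|w-\bar w\|^2\qquad\text{for all }w\in\mathcal F_{ad}\text{ with }\|w-\bar w\|\le\varepsilon.
$$

Call $v\in L^2$ *critical* if $v\ge0$ where $\bar u=\alpha$, $v\le0$ where $\bar u=\beta$, and $(\bar\xi,v)=0$. The reduced cost is smooth on $L^2$. Its Hessian at $\bar u$ is $v\mapsto 2H_{\bar p}(S'(\bar u)v,v)$, which is the sum of $\lambda\|v\|^2$ and a weakly continuous form. Two standard facts therefore apply [7, Section 2]:

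- At a local solution, $H_{\bar p}(S'(\bar u)v,v)\ge0$ for all critical $v$.
- If (11) holds and this inequality is strict for all critical $v\ne0$, then the reduced cost has local quadratic growth in $\|u-\bar u\|$.

Since $S$ is locally Lipschitz for fixed $\nu$, the second-order sufficient condition of [13] implies Assumption 1 for some $\kappa$ and $\varepsilon$.

**Remark 1.** If (11) holds and $1+\bar p'\ge q_0>0$, then (12) gives Assumption 1 with $\varepsilon=\infty$ and $\kappa=\frac12\min\{\lambda,q_0\}$, whatever the viscosity. Criteria for global optimality in terms of the adjoint state were given for semilinear equations in [2].

## 4. Finite element approximation of the Burgers equation

Let $h=1/n$ and $x_i=ih$, and let $\phi_0,\dots,\phi_n$ be the hat functions. Put $V_h=\operatorname{span}\{\phi_1,\dots,\phi_{n-1}\}$. We denote nodal interpolation by $\Pi_h$ and cellwise averaging by $Q_h$, so that $(\Pi_hy)'=Q_hy'$. We abbreviate

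$$
\tau=\frac h\nu,\qquad\eta=\frac h\ell\le\tau,\qquad\delta=\eta^{3/2}+\tau^2=\frac{h^{3/2}}\nu+\frac{h^2}{\nu^2},
$$

and note that $\tau^2\ell^2=h\eta$. **From now on $\tau\le\tau_0$**, where $\tau_0<1/4$ is sufficiently small and depends only on $\alpha,\beta,\lambda,R$.

As in [13], the set $\mathcal F_{ad,h}$ consists of the pairs $(y_h,u_h)\in V_h\times(V_h\cap U_{ad})$ with

$$
\nu(y_h',\varphi')+(y_hy_h',\varphi)=(u_h,\varphi)\qquad\text{for all }\varphi\in V_h.
$$

The derivatives of the test functions are exactly the piecewise constants with mean zero. Hence this equation holds if and only if some primitive $U_h$ of $u_h$, the *discrete flux*, satisfies

$$
\nu y_h'=Q_hF_h,\qquad F_h=\tfrac12y_h^2-U_h. \tag{15}
$$

Integrating (3) and (15) gives

$$
\int_0^1U=\tfrac12\|y\|^2,\qquad\int_0^1U_h=\tfrac12\|y_h\|^2. \tag{16}
$$

By Lemma 2 there is $C_2\ge1$ such that $\|y\|\le C_2$ on $\mathcal F_{ad}$. We call a pair in $\mathcal F_{ad,h}$ *bounded* if $\|y_h\|\le2R+C_2+1$.

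**Lemma 5.** *For every bounded discrete pair, $(y_h,U_h)$ is a profile.*

*Proof.* Write $\rho_h$ for the weight of $U_h$. By (16), $|U_h|\le C$. Let $x_i$ maximize $|y_h|/\rho_h$ among the nodes. As in Lemma 2, $\nu y_h'\le M|y_h(x_i)|\rho_h(x_i)$ on one of the adjacent cells. The mean of $y_h^2$ on that cell is at least $y_h(x_i)^2/4$. Thus (15) gives

$$
\tfrac18y_h^2\le M|y_h|\rho_h+(1+M)\rho_h^2\qquad\text{at }x_i,
$$

and so $|y_h|\le C\rho_h$ everywhere.

Since $\nu y_h'\ge-U_h-M\ell$, the argument of Lemma 2 gives $U_h\ge-C\ell$. From (15) we have $\nu|y_h'|\le C\rho_h^2$, and hence $|F_h'|\le C\rho_h^3/\nu$. Therefore $|\nu y_h'-F_h|\le C\tau\rho_h^3\le\rho_h^2/2$. ∎

The next lemma corrects approximate solutions of either the exact or the discrete equation.

**Lemma 6.** *Let $(y,U)$ be a profile with weight $\rho$ and points $t_k$. For $0<k<N$, let $b_k\ge0$ be a bounded function with integral one, supported in $[t_k-2h,t_k+2h]$. Let $\Pi$ be the identity or $\Pi_h$. Suppose that $y^0\in W_0^{1,\infty}$ and $U^0\in L^\infty$ satisfy*

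$$
|\Pi y^0-y|\le C\tau^2\rho^3,\qquad|\nu(y^0)'-\tfrac12(\Pi y^0)^2+U^0|\le C\tau^2\rho^4. \tag{17}
$$

*Then there are $y^1\in W_0^{1,\infty}$ and a function $W$ with $W'=\sum_ka_kb_k$ such that*

$$
\nu(y^1)'=\tfrac12(\Pi y^1)^2-U^0-W,\qquad|\Pi y^1-y|\le C\tau^2\rho^3,\qquad\|W\|_\infty+\max_k|a_k|\le Ch\eta.
$$

*Proof.* *The linear problem.* Put $B_0=1$, $B_N=0$, and $B_k(x)=\int_0^xb_k$ for $0<k<N$. The functions $\chi_k=B_{k-1}-B_k$ are nonnegative and sum to one. For $q\in H^1$ and $r=\nu q'+yq$, the separation of the points $t_k$ gives

$$
\sum_{k=1}^N\Big|(\chi_k,q)-\int_{I_k}q\Big|\le2\sum_{k=1}^{N-1}\int_{t_k-2h}^{t_k+2h}|q|\le Ch\big(\ell^{-1}\|q\|_1+\|q'\|_1\big)\le C\tau\big(\|q\|_1+\|r\|_1\big).
$$

Insert this in (7) with $s=1$. Since $\ell^2\le\rho^4$ and $\tau$ is small,

$$
\|\rho^4q\|_1\le C\|\rho^3r\|_1+C\ell^2\sum_k|(\chi_k,q)|.
$$

Let $|f|\le\rho^4$. The functional $\big(r,((\chi_k,q))_k\big)\mapsto(f,q)$ is then well defined, and it is bounded in the norm on the right-hand side. By the Hahn–Banach theorem there are $z$ and $W=\sum_kW_k\chi_k$, with $|z|\le C\rho^3$ and $|W_k|\le C\ell^2$, such that

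$$
(f,q)=-(z,\nu q'+yq)+(W,q)\qquad\text{for all }q\in H^1.
$$

As $q$ has free boundary values, this means that $z\in W_0^{1,\infty}$ and

$$
\mathcal A(z,W):=\nu z'-yz+W=f.
$$

Use the norms

$$
\|(z,W)\|_X=\|z/\rho^3\|_\infty+\nu\|z'/\rho^4\|_\infty+\ell^{-2}\max_k|W_k|,\qquad\|f\|_Y=\|f/\rho^4\|_\infty.
$$

We have shown that each $f\in Y$ has a preimage under $\mathcal A$ of norm at most $C\|f\|_Y$.

*The nonlinear problem.* We use the iteration of Graves [11]. Let $f^0$ be the residual in (17). With $y^1=y^0+z$, the equation to be solved is

$$
\Phi(z,W):=f^0+\mathcal A(z,W)-\mathcal N(z)=0,\qquad\mathcal N(z)=(\Pi y^0-y)\Pi z+y(\Pi z-z)+\tfrac12(\Pi z)^2.
$$

We have $|\Pi z|\le C\rho^3\|(z,W)\|_X$ and $|\Pi z-z|\le C\tau\rho^4\|(z,W)\|_X$. Hence $\mathcal N$, as a map into $Y$, has Lipschitz constant at most $C\tau$ on the ball of radius $\tau$ in $X$.

Start at zero, where $\|\Phi\|_Y\le C\tau^2$. At each step add a preimage, as above, of the current value of $-\Phi$. Each step multiplies $\|\Phi\|_Y$ by at most $C\tau\le1/2$. The iterates therefore stay in a ball of radius $C\tau^2\le\tau$ and converge to a zero of $\Phi$. The asserted bounds follow, because $a_k=W_{k+1}-W_k$ and $\tau^2\ell^2=h\eta$. ∎

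**Theorem 2.** *For every bounded $w_h=(y_h,u_h)\in\mathcal F_{ad,h}$ there is $\tilde w=(\tilde y,\tilde u)\in\mathcal F_{ad}$, with flux $\tilde U$, such that*

$$
|\tilde y-y_h|\le C\tau^2\rho_h^3,\qquad\|\tilde U-U_h\|_\infty\le Ch\eta,\qquad\|\tilde u-u_h\|_\infty\le C\eta,\qquad\|\tilde w-w_h\|\le C\delta.
$$

*The difference $\tilde u-u_h$ is supported in the intervals $[t_k,t_k+c_0h]$, $0<k<N$, where $c_0=\mu/(8M)$ and the points $t_k$ are those of $(y_h,U_h)$. On these intervals $|u_h|\le3\mu/4$.*

*Proof.* The last assertion follows from $|u_h'|\le2M/h$. Let $b_k$ be the normalized indicator functions of these intervals, and put

$$
y^0(x)=\frac1\nu\int_0^xF_h,\qquad U^0=U_h.
$$

By (15), $\Pi_hy^0=y_h$. Hence (5) gives $|y^0-y_h|\le C\tau^2\rho_h^3$. With $\Pi$ the identity, the residual in (17) is $(y_h^2-(y^0)^2)/2$, which is at most $C\tau^2\rho_h^4$ in modulus.

Apply Lemma 6 and set $\tilde y=y^1$, $\tilde U=U_h+W$ and $\tilde u=u_h+W'$. Then (3) holds. Since $|W'|\le C\eta\le\mu/4$, the control $\tilde u$ is admissible. The support of $W'$ has measure at most $Nh\le\eta$, so $\|W'\|\le C\eta^{3/2}$. ∎

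## 5. Numerical approximation of the control problem

The discrete problem is

$$
\mathbf{(P_h)}\qquad\min\{J(w_h):\ w_h\in\mathcal F_{ad,h}\}.
$$

It has a solution, because $\mathcal F_{ad,h}$ is closed and contains $(0,0)$, and $J$ is coercive. Comparison with $(0,0)$ shows that every global solution has $\|\bar y_h\|\le2R$, so it is bounded.

Let $\bar w$ be a local solution of $\mathbf{(P)}$, with flux $\bar U$ and weight $\rho$. We approximate $\bar u$ by Carstensen's quasi-interpolant [4],

$$
\Lambda_h\bar u=\sum_{i=0}^n\bar u_i\phi_i,\qquad\bar u_0=\bar u_n=0,\qquad\bar u_i=h^{-1}(\bar u,\phi_i)\quad(0<i<n).
$$

Each $\bar u_i$ is a value of $\bar u$ on the support of $\phi_i$. In particular $\Lambda_h\bar u\in V_h\cap U_{ad}$. For a closed cell $T$, let $T^*$ be the union of $T$ and its neighbours.

The first estimate below needs no bound on the number of kinks of $\bar u$. It is closely related to the known fact that truncation preserves bounded variation of the derivative [15].

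**Lemma 7.** *We have*

$$
\|\Lambda_h\bar u-\bar u\|^2+|(\bar\xi,\Lambda_h\bar u-\bar u)|\le C\eta^3. \tag{18}
$$

*Moreover, $\Lambda_h\bar u-\bar u$ has a primitive $f$ with $|f|\le Ch\int_{T^*}|\bar u'|$ on each cell $T$.*

*Proof.* Put $g=-\bar p/\lambda$. Suppose first that $g$ takes neither of the values $\alpha,\beta$ on $T^*$. Then either $\bar u$ is constant on $T^*$ and the error vanishes on $T$, or $\bar u=g$ and $\bar\xi=0$ on $T^*$. In the second case, Taylor's formula and the symmetry of the interior hat functions bound the $L^2(T)$ error by $Ch^2\|g''\|_{L^2(T^*)}$. By (13), these cells contribute at most $Ch^4\|g''\|^2\le C\eta^4$ to (18).

On each remaining cell,

$$
|\Lambda_h\bar u-\bar u|+|\bar\xi|\le Ch\max_{T^*}|g'|.
$$

Sort these cells into eight classes, according to a bound attained by $g$ on $T^*$ and to the index of $T$ modulo four. Within a class the sets $T^*$ are disjoint. By Rolle's theorem, $g'$ has a zero in the convex hull $A$ of any two consecutive ones, and so $\max_A|g'|^2\le2\int_A|g'g''|$. For the last set in a class we use $\|g'\|_\infty^2\le2\|g'g''\|_1$. Each point lies in at most two of the hulls of a class. The remaining cells therefore contribute at most $Ch^3\|g'\|\|g''\|\le C\eta^3$.

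For the second assertion, take

$$
f(x)=\int_x^1\bar u\phi_0+\sum_{i=1}^n\int_0^x(\bar u_i-\bar u)\phi_i.
$$

Then $f'=\Lambda_h\bar u-\bar u$. The term containing $\phi_i$ vanishes outside $\operatorname{supp}\phi_i$, and it is bounded by $h\int_{\operatorname{supp}\phi_i}|\bar u'|$. ∎

**Lemma 8.** *There is $\hat w_h=(\hat y_h,\hat u_h)\in\mathcal F_{ad,h}$, with discrete flux $\hat U_h$, such that*

$$
|\hat y_h-\bar y|\le C\tau^2\rho^3,\qquad\|\hat U_h-\bar U\|\le Ch\eta,\qquad\|\hat u_h-\bar u\|^2+|(\bar\xi,\hat u_h-\bar u)|\le C\eta^3.
$$

*In particular, $\|\hat w_h-\bar w\|\le C\delta$.*

*Proof.* Take $f$ from Lemma 7. By (13), $\|f\|\le Ch^2\|\bar u'\|\le Ch\eta$. Divide $[0,1]$ into intervals $A$ with lengths in $[\ell/2,\ell]$, and let $f_*$ be the piecewise mean of $f$ on this partition. By (14), $\int_A|f|\le Ch^2\ell\rho(x)/\nu$ for $x\in A$. Consequently the function $\zeta(x)=\nu^{-1}\int_0^x(f_*-f)$ belongs to $W_0^{1,\infty}$, and

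$$
|f_*|\le C\tau^2\nu\rho\le C\tau^2\rho^4,\qquad|\zeta|\le C\tau^2\ell\rho\le C\tau^2\rho^3.
$$

Set $y^0=\bar y+\zeta$ and $U^0=\bar U+f$. By (3) and (5), $|\bar y''|\le C\rho^3/\nu^2$, so $|\Pi_hy^0-\bar y|\le C\tau^2\rho^3$. Also

$$
\nu(y^0)'-\tfrac12(\Pi_hy^0)^2+U^0=f_*+\tfrac12\big(\bar y^2-(\Pi_hy^0)^2\big).
$$

Thus (17) holds for the profile $(\bar y,\bar U)$ with $\Pi=\Pi_h$.

For each interior point $t_k$ of this profile, take a nearest node $x_i$ and put $b_k=\phi_i/h$. On the support of $b_k$, (13) gives $|\bar u|\le\mu/2+C\tau\le3\mu/4$. Hence $\bar\xi=0$ there, and $|\bar u_i|\le3\mu/4$. Apply Lemma 6 and define

$$
\hat y_h=\Pi_hy^1,\qquad\hat U_h=U^0+W,\qquad\hat u_h=\Lambda_h\bar u+W'\in V_h.
$$

Applying $Q_h$ to the equation for $y^1$ gives (15). The nodal values of $\hat u_h$ are admissible, since $|W'|\le C\eta\le\mu/4$. Finally, $\|W'\|^2\le CNh\eta^2\le C\eta^3$ and $(\bar\xi,W')=0$. The remaining assertions follow from (18). ∎

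### 5.1. Derivation of the order of convergence

Passing from $w_h$ to $\tilde w$ changes the cost, and so does passing from $\bar w$ to $\hat w_h$. The next lemma shows that the two changes cancel to leading order.

**Lemma 9.** *Let $w_h\in\mathcal F_{ad,h}$ be bounded, let $\tilde w$ be given by Theorem 2, and put $D=\|w_h-\bar w\|$. Then*

$$
J(\tilde w)-J(\bar w)\le J(w_h)-J(\hat w_h)+C\delta(D+\delta). \tag{19}
$$

*Moreover, $\nu\|(y_h-\hat y_h)'\|\le C(D+\delta)$.*

*Proof.* Write $r=\bar y-y_d$ and

$$
(z,v)=\tilde w-w_h,\qquad(\hat z,\hat v)=\hat w_h-\bar w,\qquad Z=z+\hat z,\qquad V=(\tilde U-U_h)+(\hat U_h-\bar U).
$$

Then $V'=v+\hat v$ and $\|V\|\le C\tau^2\ell^2$. Since $J$ is quadratic,

$$
J(\tilde w)-J(w_h)+J(\hat w_h)-J(\bar w)\le(r,Z)+\lambda(\bar u,v+\hat v)+C\delta(D+\delta). \tag{20}
$$

*Step 1: a damped adjoint state.* We have $D\le C$, and (16) gives $\|U_h-\bar U\|_\infty\le CD$. Define

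$$
\varrho=(\rho^2+D)^{1/2},\qquad\chi=\rho^2/\varrho^2,\qquad\psi=\chi\bar p'.
$$

Then $\rho_h\le C\varrho\le C$, and so $|z|+|\hat z|\le C\tau^2\varrho^3$. Also $1-\chi=D/\varrho^2$ and $\nu|\chi'|\le MD\rho^2/\varrho^3$. From (13) and the identity $\nu\psi'=-\bar y\psi-\chi r+\nu\chi'\bar p'$ we obtain

$$
\|\varrho^2\psi\|+\nu\|\varrho\psi'\|\le C. \tag{21}
$$

Testing the adjoint equation with $\chi Z$ gives

$$
(r,Z)=(\nu Z'-\bar yZ,\psi)+\big((1-\chi)r+\nu\chi'\bar p',Z\big).
$$

The modulus of the last term is at most $C\tau^2D(\|r\|_1+\|\rho^2\bar p'\|_1)\le C\tau^2D$.

*Step 2: the equation for $Z$.* Put $G=(\frac12y_h^2-U_h)-(\frac12\hat y_h^2-\hat U_h)$. Combining (3) for $\tilde w,\bar w$ with (15) for $w_h,\hat w_h$, we find

$$
\nu Z'-\bar yZ=\big[(y_h-\bar y)z+\tfrac12z^2+\tfrac12\hat z^2\big]+(G-Q_hG)-V.
$$

We test the three terms with $\psi$. By (21), $\|z\psi\|+\|\hat z\psi\|\le C\tau^2$. The first term therefore contributes at most $C\tau^2(D+\delta)$.

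For the second term let $e=y_h-\hat y_h$. We have $\|G\|\le C(D+\delta)$ and $\nu e'=Q_hG$, which proves the last assertion of the lemma. Furthermore,

$$
G'=ey_h'+\hat y_he'-(u_h-\hat u_h),\qquad\nu|y_h'|\le C\varrho^2,\qquad|\hat y_h|\le C\varrho.
$$

Hence $\|G'/\varrho\|\le C(D+\delta)/\nu$. The values of $\varrho$ on a cell are comparable, so Poincaré's inequality on each cell and (21) give

$$
|(G-Q_hG,\psi)|=|(G-Q_hG,\psi-Q_h\psi)|\le Ch^2\|G'/\varrho\|\,\|\varrho\psi'\|\le C\tau^2(D+\delta).
$$

For the third term, $-(V,\psi)=(v+\hat v,\bar p)+((1-\chi)V,\bar p')$. The modulus of the last product is at most $D\ell^{-1}\|V\|\|\bar p'\|\le C\tau^2D$.

Thus the right-hand side of (20) is at most $(\bar\xi,v+\hat v)+C\delta(D+\delta)$.

*Step 3: the control constraints.* Lemma 8 gives $|(\bar\xi,\hat v)|\le C\delta^2$. Where $\bar\xi v\ne0$, we have $\bar u\in\{\alpha,\beta\}$ and $|u_h|\le3\mu/4$, so $|u_h-\bar u|\ge\mu/4$. Therefore

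$$
|(\bar\xi,v)|\le\frac4\mu\|\bar\xi v\|\,D.
$$

The projection formula gives $|\bar\xi|\le|\bar p|$. By Theorem 2, the separation of the points $t_k$, and (13),

$$
\|\bar\xi v\|^2\le C\eta^2h\sum_{k=1}^{N-1}\max_{[t_k,t_k+\ell]}\bar p^2\le C\eta^2h\big(\ell^{-1}\|\bar p\|^2+\|\bar p\|\|\bar p'\|\big)\le C\eta^3.
$$

Hence $|(\bar\xi,v)|\le C\delta D$, and (19) follows. ∎

**Theorem 3.** *Let $\alpha<0<\beta$ and $\lambda,R>0$. There are $\tau_0,C>0$, depending only on these four numbers, with the following property. Let $0<\nu\le1$, $\|y_d\|\le R$ and $h\le\tau_0\nu$, and let $\bar w$ satisfy Assumption 1. Then*

$$
\|\bar u-\bar u_h\|+\|\bar y-\bar y_h\|\le\frac C\kappa\Big(\frac{h^{3/2}}\nu+\frac{h^2}{\nu^2}\Big) \tag{22}
$$

*in each of the following cases.*

*(a) We have $\varepsilon=\infty$, and $\bar w_h$ is any global solution of $\mathbf{(P_h)}$.*

*(b) We have $\varepsilon\le1$, the right-hand side of (22) is less than $\varepsilon/2$, and $\bar w_h$ minimizes $J$ over $\{w_h\in\mathcal F_{ad,h}:\|w_h-\bar w\|\le\varepsilon/2\}$. Such a minimizer exists and is a local solution of $\mathbf{(P_h)}$.*

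*(c) The data are fixed, $\bar w_h$ is any sequence of local solutions of $\mathbf{(P_h)}$ converging to $\bar w$ as $h\to0$, and $h$ is sufficiently small. In this case the threshold for $h$ may depend on the data and on the sequence.*

*Proof.* In each case $\bar w_h$ is bounded. Put $D=\|\bar w_h-\bar w\|$, and let $\tilde w$ be the pair that Theorem 2 assigns to $\bar w_h$. If the constant in (22) is large enough, then $\|\tilde w-\bar w\|\le\varepsilon$, and in case (b) the pair $\hat w_h$ belongs to the compact set over which we minimize. We claim that

$$
J(\bar w_h)-J(\hat w_h)\le\frac\kappa8(D+\delta)^2. \tag{23}
$$

Given (23), Assumption 1 and Lemma 9 yield

$$
\frac\kappa2D^2-C\delta^2\le\kappa\|\tilde w-\bar w\|^2\le\frac\kappa4D^2+C\delta(D+\delta).
$$

Hence $D\le C\delta/\kappa$, which is (22). In case (b) it follows that $D<\varepsilon/2$, so $\bar w_h$ is a local solution.

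In cases (a) and (b) the left-hand side of (23) is nonpositive. It remains to prove (23) in case (c). In the rest of the proof, bounds may depend on $\nu$.

By Lemma 5 the states $\bar y_h$ are uniformly Lipschitz, so they converge uniformly to $\bar y$. The form $(\nu z'-\bar yz,\varphi')$ on $H_0^1$ is a compact perturbation of a coercive form, and it is nondegenerate by Lemma 1. For small $h$ it therefore satisfies a uniform inf-sup condition on $V_h$ [16]. The same holds with $\bar y_h$ in place of $\bar y$. The multiplier rule then gives $p_h\in V_h$, bounded in $H_0^1$, with

$$
(\nu\varphi'-\bar y_h\varphi,p_h')=(\bar y_h-y_d,\varphi),\qquad(p_h+\lambda\bar u_h,u-\bar u_h)\ge0
$$

for all $\varphi\in V_h$ and $u\in V_h\cap U_{ad}$. Passing to the limit shows that $p_h\rightharpoonup\bar p$ in $H_0^1$.

Put $s_h=D+\delta$ and $e_h=(\bar w_h-\hat w_h)/s_h$. The calculation that gave (12), applied to the discrete equations, shows that

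$$
J(\bar w_h)-J(\hat w_h)\le-s_h^2H_{p_h}(e_h). \tag{24}
$$

So it suffices to prove that $\liminf H_{p_h}(e_h)\ge0$.

By Lemma 9, $e_h$ is bounded in $H_0^1\times L^2$. Choose a subsequence that realizes the lower limit and converges weakly to some $(z_*,v_*)$. Its state components converge uniformly, so the lower limit is at least $H_{\bar p}(z_*,v_*)$.

The pairs $(\tilde w-\bar w_h)/s_h$ and $(\hat w_h-\bar w)/s_h$ are bounded in $L^2\times L^2$. They tend weakly to zero, because the corresponding differences of states and of fluxes are $O(h^2)$ in $L^2$, while $s_h\ge h^{3/2}$. Hence

$$
(\tilde w-\bar w)/s_h\rightharpoonup(z_*,v_*).
$$

Consequently $z_*=S'(\bar u)v_*$, and $v_*$ satisfies the sign conditions of a critical direction. By (12), (19) and (24), $0\le(\bar\xi,\tilde u-\bar u)=O(s_h^2)$, so $(\bar\xi,v_*)=0$. Thus $v_*$ is critical, and the second-order necessary condition gives $H_{\bar p}(z_*,v_*)\ge0$. ∎

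### 5.2. An error estimate for most targets

For most targets close to a given one, Assumption 1 holds with a constant that is polynomial in $\nu$. The proof is a contact-set argument of the kind used for Jensen's lemma on semiconvex functions [8, Appendix]. Let $E_m=\operatorname{span}\{\sin k\pi x:1\le k\le m\}$, with the $L^2$ norm and its Lebesgue measure, and let $P_m$ be the orthogonal projection onto $E_m$.

**Theorem 4.** *Let $\alpha<0<\beta$ and $\lambda,R>0$. There are $\tau_0,c,C,C_3>0$, depending only on these four numbers, with the following property. Let $\nu,\sigma,\theta\in(0,1]$, $\|y_d\|\le R$ and $m=\lceil C_3/\nu\rceil$. The closed ball of radius $\sigma$ in $E_m$ contains a compact set $\mathcal G$ of relative measure at least $1-\theta$ such that, for every $g^*\in\mathcal G$, the problem with target $y_d+g^*$ has a unique global solution $\bar w$. This solution satisfies Assumption 1 with $\varepsilon=\infty$ and $\kappa=c\sigma\theta\nu^2$. For all $h\le\tau_0\nu$, every global solution of the corresponding discrete problem satisfies*

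$$
\|\bar u-\bar u_h\|+\|\bar y-\bar y_h\|\le\frac C{\sigma\theta}\,\nu^{-7/2}h^{3/2}.
$$

*Proof.* Recall that $\|y\|\le C_2$ on $\mathcal F_{ad}$, and put $\gamma=\sigma\theta/(2C_2m)$. For $g\in E_m$ with $\|g\|\le\sigma(1-\theta/m)$, the functional

$$
J(w)-(g,y)-\gamma\|P_my\|^2
$$

attains its minimum on $\mathcal F_{ad}$, by the argument of Lemma 1. For each minimizer $\bar w$ put $g^*=g+2\gamma P_m\bar y$, and let $\mathcal G$ be the set of all points so obtained. Then $\|g^*\|\le\sigma$. The set $\mathcal G$ is compact, by weak compactness of $U_{ad}$, the continuity property of $S$ in Lemma 1, and lower semicontinuity.

Adding the minimality inequalities for two parameters gives $(g_1-g_2,\bar y_1-\bar y_2)\ge0$. Hence $\|g_1^*-g_2^*\|\ge\|g_1-g_2\|$. So $g^*\mapsto g$ is a well-defined $1$-Lipschitz map from $\mathcal G$ onto the ball of radius $\sigma(1-\theta/m)$. Such a map does not increase measure. The relative measure of $\mathcal G$ is therefore at least $(1-\theta/m)^m\ge1-\theta$.

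Fix $g^*\in\mathcal G$ and its pair $\bar w$. Up to a constant, the cost for the target $y_d+g^*$ is $J^*(w)=J(w)-(g^*,y)$. For $w\in\mathcal F_{ad}$ put $(d,v)=w-\bar w$ and $\Delta=J^*(w)-J^*(\bar w)$. Completing the square in the minimality inequality gives

$$
\Delta\ge\gamma\|P_md\|^2.
$$

In particular, $\bar w$ minimizes $J^*$. By (12) and (13), applied with $R+1$ in place of $R$,

$$
\Delta\ge\tfrac\lambda2\|v\|^2-C\nu^{-1}\|d\|^2. \tag{25}
$$

Testing the difference of the state equations with $d$ gives $\nu\|d'\|^2\le C\|d\|\|d'\|+\|v\|\|d\|$. Hence $\|d'\|^2\le C\nu^{-2}\|d\|^2+\|v\|^2$. Since $\|d\|^2\le\|P_md\|^2+m^{-2}\|d'\|^2$, we obtain for large $C_3$

$$
\|d\|^2\le2\Delta/\gamma+2m^{-2}\|v\|^2.
$$

Insert this in (25) and enlarge $C_3$ so that the term with $\|v\|^2$ is absorbed. The result is $\|d\|^2+\|v\|^2\le C\Delta/(\nu\gamma)$. This is Assumption 1 with $\kappa=c\sigma\theta\nu^2$, and it implies uniqueness. Theorem 3(a) gives the error estimate. ∎

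## 6. An example

The following family of problems has known solutions and a growth constant independent of $\nu$, but an exponentially ill-conditioned state equation. Take $\beta=-\alpha=1$, $\lambda=1/(8\pi)$ and

$$
\bar p=-2\lambda\sin2\pi x,\qquad\bar u=P(2\sin2\pi x),\qquad\bar y=S(\bar u),\qquad y_d=\nu\bar p''+(1+\bar p')\bar y.
$$

By Lemma 2, the targets are bounded uniformly in $\nu$. The system (11) holds, and $1+\bar p'\ge1/2$. By Remark 1, Theorem 3(a) applies with $\kappa=\lambda/2$ for every $\nu\le1$. The condition $\|\bar u\|<\nu^2$ of [13] fails for small $\nu$. From now on $\nu$ is small.

*Sensitivity of the state.* By uniqueness, $\bar y(1-x)=-\bar y(x)$, so $\bar y(1/2)=0$. Since $\bar u\ge0$ on $(0,1/2)$, the maximum principle gives $\bar y\ge0$ there. From $\bar U(0)\ge-C\ell$ and (3) we obtain

$$
\bar U(1/2)\ge c,\qquad\frac12\int_0^{1/2}\bar y^2=\int_0^{1/2}\bar U\ge c.
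$$

As $\bar y$ is bounded, $\int_0^{1/2}\bar y\ge c$.

Let $z=S'(\bar u)1$, and let $E$ be as in (2) with $g=\bar y$. The function $E$ is symmetric about $1/2$, so

$$
\nu E(x)z(x)=\int_0^xE(t)\big(\tfrac12-t\big)\,dt.
$$

For $x\in[\frac12-\nu,\frac12]$ the right-hand side is at least $c\nu$, because $E\ge c$ on $[0,\nu]$. On the same interval $E(x)\le Ce^{-c/\nu}$. Hence, with a smaller $c$,

$$
\|S'(\bar u)\|_{L^2\to L^2}\ge e^{c/\nu}.
$$

Any error bound that contains the Lipschitz constant of $S$ as a factor is thus exponentially large here, whereas (22) gives $C(h/\nu)^{3/2}$. Note that (22) concerns the computed state $\bar y_h$. We do not claim that $S(\bar u_h)$ is equally close to $\bar y$. Theorem 2 provides a control within $Ch^{3/2}/\nu$ of $\bar u_h$ whose exact state has that accuracy.

*Lower bounds.* The derivative of $\bar u$ has a fixed nonzero jump at $x=1/12$. If $12$ does not divide $n$, this point is at distance at least $h/12$ from the nodes. Then $\|\bar u-\bar u_h\|\ge ch^{3/2}$ for small $h$, so the order in $h$ is sharp.

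Next, $\bar y(1/2)=0$, $\bar U(1/2)\ge c$ and $|\bar y'|\le C/\nu$. By (3) there is $c_1>0$ such that $\nu\bar y'\le-c$ on $[\frac12-2c_1\nu,\frac12]$. On the left half of this interval $\bar y\ge c$, and therefore

$$
\nu\bar y''=\bar y\bar y'-\bar u\le-c/\nu.
$$

If $h\le c_1\nu/4$, that half contains at least $c\nu/h$ cells. On each of them, the squared $L^2$ distance from $\bar y$ to the affine functions is at least $ch^5\nu^{-4}$. Thus

$$
\|\bar y-\bar y_h\|\ge ch^2\nu^{-3/2}.
$$

Taking $h$ proportional to $\nu$ shows that a bound $C\nu^{-a}h^{3/2}$ for the combined error, valid for all $h\le c\nu$ at fixed $\kappa$, requires $a\ge1$. Theorem 3 gives $a=3/2$. We leave open the best exponent in $[1,3/2]$.
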